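\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title[Multiple Saddle-Point Matrices with Prescribed Block Spectra]{The Exact Eigenvalue Set of Block Diagonally Preconditioned Multiple Saddle-Point Matrices \\ with Prescribed Block Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

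\begin{abstract}
We study real symmetric block tridiagonal multiple saddle-point matrices with a positive definite block diagonal preconditioner. Suppose that lower and upper bounds, possibly equal, are given for each eigenvalue of the preconditioned diagonal blocks and for each singular value of the preconditioned off-diagonal blocks. We determine exactly which numbers can be eigenvalues of the preconditioned matrix, for any number of blocks of any sizes and without a full rank assumption. The answer is a finite union of intervals, each containing a known number of eigenvalues, and a scalar recurrence decides membership. We solve the same problem when the diagonal blocks, the preconditioner and the perturbed Schur complements are prescribed. The two-interval enclosure of Bergamaschi, Mart\'{\i}nez and Pilotto is thereby replaced by a set that shows every gap implied by the data. In the second setting an inner endpoint can improve by an arbitrarily large factor.
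\end{abstract}

\maketitle

\section{Introduction}

Let $\cA x=b$ be a multiple saddle-point linear system, to be solved by a Krylov subspace method, with
\[
\cA=\begin{bmatrix}
A_0&B_1^T&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^T\\
&&B_N&(-1)^NA_N
\end{bmatrix},\qquad N\ge1 .
\]
The blocks $A_k\in\R^{n_k\times n_k}$ are symmetric, $B_k\in\R^{n_k\times n_{k-1}}$, and $n=n_0+\dots+n_N$. The preconditioner is $\cP=\blkdiag(\widehat S_0,\dots,\widehat S_N)$, where $\widehat S_k$ is a symmetric positive definite approximation of the perturbed Schur complement
\[
\widetilde S_0=A_0,\qquad \widetilde S_k=A_k+B_k\widehat S_{k-1}^{-1}B_k^T,\quad k=1,\dots,N .
\]
In applications $A_0$ is positive definite and the other $A_k$ are positive semidefinite. We will not need these properties before Section~\ref{sec5}. The relevant preconditioned blocks are
\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad
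R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}.
\]

Eigenvalue bounds in terms of the extremal eigenvalues and singular values of the blocks were given by Rusten and Winther \cite{RW} for two blocks and by Bradley and Greif \cite{BG} for three. For the exact preconditioner, the case $A_1=\dots=A_N=0$ is treated in \cite{SZ}, four general blocks in \cite{PP}, and any number of general blocks in \cite{BMPP}. The last paper also contains a perturbation bound for inexact Schur complements. Arrow-shaped systems are analyzed in \cite{BB}.

The closest work is that of Bergamaschi, Mart\'{\i}nez and Pilotto \cite{BMP}. They assume the definiteness properties above, $n_k\le n_{k-1}$ and full rank of every $B_k$, and they treat the case $N=2$, $n_2>n_1$ separately. They enclose the spectrum of $\cP^{-1}\cA$ in one negative and one positive interval. The endpoints are zeros of the polynomials
\begin{equation}\label{U}
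U_0=1,\qquad U_1=\lambda-\gamma_E^{(0)},\qquad
U_{k+1}=\bigl(\lambda-(-1)^k\gamma_E^{(k)}\bigr)U_k-\gamma_R^{(k)}U_{k-1},
\end{equation}
with $\gamma_E^{(k)}$ and $\gamma_R^{(k)}$ set to extremal eigenvalues of $E_k$ and $R_kR_k^T$. An enclosure of this kind cannot see clusters or outliers in the block spectra, nor the relation between $E_k$ and $R_kR_k^T$. It may also be loose near the origin: in the poroelasticity test of \cite{BMP}, the bound for the largest negative eigenvalue is $-0.0012$, while the eigenvalue is $-0.3113$.

In this work we find the exact set of possible eigenvalues for two finer kinds of data:
\begin{itemize}
\item[(A)] an interval, possibly a single point, for each ordered eigenvalue of each $E_k$ and each $R_kR_k^T$;
\item[(B)] the matrices $A_k$, $\widehat S_k$ and $\widetilde S_k$ themselves.
\end{itemize}
The data of \cite{BMP} are the special case of (A) in which all eigenvalues of a block share one interval. We construct intervals $[\ell_j,u_j]$, $j=1,\dots,n$, such that the $j$th eigenvalue of $\cP^{-1}\cA$ lies in the $j$th interval. Our main result, Theorem~\ref{thm2}, is the converse for their union:
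\begin{quote}
\emph{Every point of $\bigcup_j[\ell_j,u_j]$ is an eigenvalue of a preconditioned matrix with the same block sizes and the same data.}
\end{quote}
A single interval $[\ell_j,u_j]$ may be larger than the range of the $j$th eigenvalue. Moreover, the union cannot be found from direct sums of the scalar tridiagonal matrices behind \eqref{U}, since these can suggest gaps that do not exist. Both facts are shown in Section~\ref{sec6}.

The whole set matters for MINRES \cite{PS}. If $\Lambda$ contains the spectrum, then $i$ steps reduce the $\cP^{-1}$-norm of the residual by at least the factor $\min_p\max_{\lambda\in\Lambda}|p(\lambda)|$, where $p$ runs over the polynomials of degree at most $i$ with $p(0)=1$.

Our question is the block tridiagonal counterpart of one answered by Wielandt \cite{W}. He described the possible eigenvalues of a sum of two normal matrices with given spectra in terms of separation by circles. Li, Poon and Sze \cite{LPS} treated general matrices and also considered three or more summands. We borrow Wielandt's separation idea, and Lemma~\ref{lem3} is a real symmetric form of one direction of his theorem. The same idea underlies quadratic separation in robust control \cite{IH}, and the splitting in Lemma~\ref{lem1} is a block form of the tearing used in \cite{Cu}. What we add is the proof that one scalar shift per coupling block suffices to certify every gap of the whole chain.

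The paper is organized as follows. Section~\ref{sec2} describes the data and bounds each eigenvalue by means of shifted diagonal blocks. Section~\ref{sec3} proves that the union of these bounds is exact, and Section~\ref{sec4} gives a recurrence for the endpoints. Section~\ref{sec5} specializes the results to the usual saddle-point hypotheses. Section~\ref{sec6} contains two examples, and Section~\ref{sec7} concludes.

\section{Eigenvalue bounds from shifted diagonal blocks}\label{sec2}

The eigenvalues $\lambda_1(H)\le\lambda_2(H)\le\dots$ of a symmetric matrix $H$ are counted with multiplicity. We set $\lambda_i(H)=-\infty$ for $i\le0$, and $\lambda_i(H)=+\infty$ if $i$ exceeds the order of $H$. The spectrum is $\sigma(H)$ and the number of negative eigenvalues is $\nu(H)$. A condition in square brackets stands for $1$ if it holds and for $0$ otherwise. We will use Weyl's inequality \cite[Section 4.3]{HJ},
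\begin{equation}\label{weyl}
\lambda_{i+j-1}(H+H')\ge\lambda_i(H)+\lambda_j(H'),
\end{equation}
valid for $i,j\ge1$ with $i+j-1$ at most the order.

The matrix $\cP^{-1}\cA$ is similar to
\begin{equation}\label{Q}
Q=\cP^{-1/2}\cA\cP^{-1/2}=\begin{bmatrix}
D_0&R_1^T&&\\
R_1&D_1&\ddots&\\
&\ddots&\ddots&R_N^T\\
&&R_N&D_N
\end{bmatrix},\qquad D_k=(-1)^kE_k .
\end{equation}
We put $M_0=0$ and $M_k=R_kR_k^T$ for $k\ge1$, so that $E_k+M_k=\widehat S_k^{-1/2}\widetilde S_k\widehat S_k^{-1/2}$. The following definition lets us treat (A) and (B) together.

\begin{definition}\label{def1}
Let $\cF_0$ be a set of symmetric $n_0\times n_0$ matrices. For $k\ge1$, let $\cF_k$ be a set of pairs $(D,R)$, with $D\in\R^{n_k\times n_k}$ symmetric and $R\in\R^{n_k\times n_{k-1}}$, such that
\[
(D,R)\in\cF_k,\quad W\in SO(n_{k-1})\quad\Longrightarrow\quad(D,RW)\in\cF_k .
\]
Assume that all these sets are nonempty, compact and connected. The set $\cC$ of matrices \eqref{Q} with $D_0\in\cF_0$ and $(D_k,R_k)\in\cF_k$ is called an \emph{admissible class}, and its \emph{eigenvalue set} is
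\[
\Lambda(\cC)=\bigcup_{Q\in\cC}\sigma(Q).
\]
A matrix \eqref{Q} is \emph{covered} by $\cC$ if each of its pairs $(D_k,M_k)$ is simultaneously orthogonally similar to the corresponding pair of some member of $\cC$.
\end{definition}

\noindent\textbf{Class (A).} We prescribe
\begin{equation}\label{dataA}
d^-_{k,i}\le\lambda_i(D_k)\le d^+_{k,i}\quad(k\ge0),\qquad
\rho^-_{k,i}\le\lambda_i(M_k)\le\rho^+_{k,i}\quad(k\ge1),\qquad i=1,\dots,n_k .
\end{equation}
The intervals are nonempty and their endpoints are nondecreasing in $i$. We require $\rho^-_{k,i}\ge0$, and $\rho^+_{k,i}=0$ for $i\le n_k-n_{k-1}$, as the rank of $M_k$ dictates. Let $\Gamma(\rho)\in\R^{n_k\times n_{k-1}}$ have the entry $\sqrt{\rho_i}$ in position $(i,i+n_{k-1}-n_k)$ whenever this position exists, and zeros elsewhere. Take
\[
\cF_k=\bigl\{\bigl(V\diag(d)V^T,\ \Gamma(\rho)W\bigr):\ V\in SO(n_k),\ W\in SO(n_{k-1})\bigr\},
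\]
where $d$ and $\rho$ run over the convex sets of nondecreasing vectors within the bounds. For $k=0$ the second component is omitted. This class is admissible, and the matrices that it covers are exactly those satisfying \eqref{dataA}.

\medskip\noindent\textbf{Class (B).} Given $\cA$ and $\cP$, take $\cF_0=\{D_0\}$ and $\cF_k=\{(D_k,R_kW):W\in SO(n_{k-1})\}$. The members of this class arise by replacing each $B_k$ with $B_k\widehat S_{k-1}^{-1/2}W_k\widehat S_{k-1}^{1/2}$, where $W_k\in SO(n_{k-1})$. This changes none of the matrices $A_k$, $\widehat S_k$, $\widetilde S_k$. Conversely, every system with the same $A_k$, $\widehat S_k$, $\widetilde S_k$ is covered.

\begin{definition}\label{def2}
A \emph{shift vector} is a real vector $t=(t_0,\dots,t_N)$ with $t_k\ne0$ for $k<N$ and $t_N=0$. We set
\[
\Delta_0=D_0-t_0I,\qquad \Delta_k=D_k-\frac{M_k}{t_{k-1}}-t_kI,\qquad
\Delta(Q,t)=\blkdiag(\Delta_0,\dots,\Delta_N),
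\]
and $r_-(t)=\sum_k n_k[t_k<0]$, $r_+(t)=\sum_k n_k[t_k>0]$. For an admissible class $\cC$ and $1\le j\le n$, let
\begin{equation}\label{lu}
\ell_j=\sup_t\,\min_{Q\in\cC}\lambda_{j-r_-(t)}\bigl(\Delta(Q,t)\bigr),\qquad
u_j=\inf_t\,\max_{Q\in\cC}\lambda_{j+r_+(t)}\bigl(\Delta(Q,t)\bigr).
\end{equation}
\end{definition}

Both sequences are nondecreasing in $j$. The class $-\cC$ is admissible as well, and $\Delta(-Q,-t)=-\Delta(Q,t)$. Hence
\begin{equation}\label{sym}
u_j(\cC)=-\ell_{n+1-j}(-\cC).
\end{equation}

\begin{lemma}\label{lem1}
For every matrix \eqref{Q}, every shift vector $t$ and $1\le j\le n$,
\[
\lambda_{j-r_-(t)}\bigl(\Delta(Q,t)\bigr)\le\lambda_j(Q)\le\lambda_{j+r_+(t)}\bigl(\Delta(Q,t)\bigr).
\]
\end{lemma}

\begin{proof}
Let $L_k\in\R^{n\times n_{k-1}}$ contain $t_{k-1}I$ in block row $k-1$, the matrix $R_k$ in block row $k$, and zeros elsewhere. Comparing blocks gives
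\[
Q-\Delta(Q,t)=\sum_{k=1}^N t_{k-1}^{-1}L_kL_k^T .
\]
This matrix has at most $r_-(t)$ negative eigenvalues, so the first inequality follows from \eqref{weyl}. The second is the first one applied to $-Q$ and $-t$.
\end{proof}

\begin{theorem}\label{thm1}
Let $\cC$ be admissible. The numbers $\ell_j$ and $u_j$ are finite, and $\ell_j\le\lambda_j(Q)\le u_j$ for every $Q$ covered by $\cC$.
\end{theorem}

\begin{proof}
If $Q$ is covered, then $\Delta(Q,t)$ is orthogonally similar to $\Delta(Q',t)$ for some $Q'\in\cC$. Lemma~\ref{lem1} therefore gives the inequalities. Taking $t_0,\dots,t_{N-1}$ positive shows that $\ell_j>-\infty$, and taking them negative shows that $u_j<+\infty$.
\end{proof}

\section{Exactness of the eigenvalue set}\label{sec3}

We will remove the blocks of $Q$ one at a time, starting from the last. Each step involves two symmetric matrices $X$ and $Y$, of orders $p_1+p$ and $p+p_2$, which overlap in $p\ge1$ rows and columns. We write
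\[
X\star Y=(X\oplus0_{p_2})+(0_{p_1}\oplus Y),\qquad
J_X=\begin{bmatrix}0\\ I_p\end{bmatrix}\in\R^{(p_1+p)\times p},\qquad
J_Y=\begin{bmatrix}I_p\\0\end{bmatrix}\in\R^{(p+p_2)\times p}.
\]
For $s\in\R$ and $W\in SO(p)$, let
\[
X_s=X-sJ_XJ_X^T,\qquad Y_s=Y+sJ_YJ_Y^T,\qquad Y^W=(W\oplus I)^TY(W\oplus I).
\]
Note that $X_s\star Y_s=X\star Y$. The first lemma is a standard inertia computation for bordered matrices.

\begin{lemma}\label{lem2}
Let $X$ and $Y$ be invertible, and let $G=J_X^TX^{-1}J_X+J_Y^TY^{-1}J_Y$. Then $X\star Y$ is invertible if and only if $G$ is. If $G$ is positive definite, then $\nu(X\star Y)=\nu(X)+\nu(Y)$.
\end{lemma}

\begin{proof}
Consider the quadratic form
\[
\phi(x,y,\mu)=x^TXx+y^TYy+2\mu^T(J_X^Tx-J_Y^Ty).
\]
Completing the squares in $x$ and $y$ shows that it is congruent to $X\oplus Y\oplus(-G)$. Alternatively, write $x=(w,v)$, $y=(v-z,w')$ and $\zeta=(w,v,w')$. Then
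\[
\phi=\zeta^T(X\star Y)\zeta+2z^T\bigl(\mu+L(\zeta,z)\bigr)
\]
for a linear map $L$. Using $\mu+L(\zeta,z)$ as a new variable, we see that $\phi$ is also congruent to $(X\star Y)\oplus I_p\oplus(-I_p)$. Both claims follow from Sylvester's law of inertia.
\end{proof}

\begin{lemma}[cf.\ \cite{W}]\label{lem3}
Let $G$ and $G'$ be symmetric of order $p$. Suppose that $a,a'\in\sigma(G)$ and $b,b'\in\sigma(G')$ satisfy $b<a<b'<a'$. Then $G-W^TG'W$ is singular for some $W\in SO(p)$.
\end{lemma}

\begin{proof}
After special orthogonal changes of basis we may assume $G=\diag(a,a',\dots)$ and $G'=\diag(b,b',\dots)$. Let $W$ rotate the first two coordinates by an angle going from $0$ to $\pi/2$. The matrix $G-W^TG'W$ stays block diagonal. The determinant of its leading $2\times2$ block goes from $(a-b)(a'-b')>0$ to $(a-b')(a'-b)<0$, so it vanishes for some angle.
\end{proof}

The next lemma is the key step. It produces one shift that works for two entire families, even when their leading or trailing blocks are singular.

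\begin{lemma}\label{lem4}
Let $\cX$ and $\cY$ be nonempty, compact and connected sets of symmetric matrices of orders $p_1+p$ and $p+p_2$. Assume that $Y^W\in\cY$ for all $Y\in\cY$ and $W\in SO(p)$, and that $X\star Y$ is invertible for all $X\in\cX$ and $Y\in\cY$. Then there is a real $s\ne0$ such that, for all $X\in\cX$ and $Y\in\cY$, the matrices $X_s$ and $Y_s$ are invertible and
\[
\nu(X\star Y)=\nu(X_s)+\nu(Y_s).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two disjoint closed sets.} Regard $\R\cup\{\infty\}$ as a circle, with points $z=\tan\varphi$. Let $\Sigma$ be the set of $z$ for which there are $X\in\cX$, $x\ne0$ and $e\in\R^p$ with
\begin{equation}\label{SX}
J_X^Tx=e\cos\varphi,\qquad Xx=J_Xe\sin\varphi .
\end{equation}
Let $\Sigma'$ be the set of $z$ for which there are $Y\in\cY$, $y\ne0$ and $e'\in\R^p$ with
\begin{equation}\label{SY}
J_Y^Ty=e'\cos\varphi,\qquad Yy=-J_Ye'\sin\varphi .
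\end{equation}
A real $s$ belongs to $\Sigma$ exactly when some $X_s$ is singular, and to $\Sigma'$ exactly when some $Y_s$ is singular. If we normalize $\|x\|=1$, then $\|e\|^2=\|J_X^Tx\|^2+\|Xx\|^2$ is bounded. By compactness $\Sigma$ is closed, and so is $\Sigma'$.

Suppose that \eqref{SX} and \eqref{SY} hold for the same $\varphi$. If $e=0$, then $x$ padded with zeros is a null vector of $X\star Y$. The case $e'=0$ is symmetric. Otherwise, choose $c\ne0$ and $W\in SO(p)$ with $cW^Te'=e$. Replacing $Y$ by $Y^W$ and $y$ by $c(W\oplus I)^Ty$, we may assume that $e'=e$. Then $x$ and $y$ agree on the overlap, where $Xx$ and $Yy$ cancel, so they merge into a null vector of $X\star Y$. Every case contradicts the hypothesis. Hence $\Sigma\cap\Sigma'=\emptyset$.

\emph{Step 2: their spectral meaning.} For real $s\notin\Sigma$, put $G_X=J_X^TX_s^{-1}J_X$. With the convention $1/\infty=0$, we claim that
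\begin{equation}\label{K}
K:=\bigcup_{X\in\cX}\sigma(G_X)=\Bigl\{\frac1{z-s}:z\in\Sigma\Bigr\}.
\end{equation}
Indeed, \eqref{SX} gives $X_sx=J_Xf$ with $f=(\sin\varphi-s\cos\varphi)e$. Here $f\ne0$ because $X_s$ is invertible, and $G_Xf=J_X^Tx=f/(z-s)$. Conversely, every eigenvalue of $G_X$ has the form $1/(z-s)$ with $z\ne s$. If $f$ is a corresponding eigenvector, then $x=X_s^{-1}J_Xf$ and $e=f/(\sin\varphi-s\cos\varphi)$ satisfy \eqref{SX}. In the same way, for real $s\notin\Sigma'$ and $G'_Y=-J_Y^TY_s^{-1}J_Y$,
\begin{equation}\label{Kp}
K':=\bigcup_{Y\in\cY}\sigma(G'_Y)=\Bigl\{\frac1{z-s}:z\in\Sigma'\Bigr\}.
\end{equation}
In particular, neither $\Sigma$ nor $\Sigma'$ is empty.

\emph{Step 3: the choice of $s$.} Start from a point of $\Sigma'$ and move along the circle in the increasing direction until the first point $z_+$ of $\Sigma$. Let $z_-$ be the last point of $\Sigma'$ on this path. The open arc from $z_-$ to $z_+$ is nonempty and meets neither set. We choose a real $s\ne0$ in it.

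As $z$ travels from $s$ around the circle and back to $s$, the value $1/(z-s)$ decreases from $+\infty$ to $-\infty$. The first point of $\Sigma\cup\Sigma'$ that it meets is $z_+$, and the last is $z_-$. By \eqref{K} and \eqref{Kp}, the sets $K$ and $K'$ are compact and disjoint, with
\[
\min K'<\min K,\qquad \max K'<\max K .
\]

\emph{Step 4: $K'$ lies entirely below $K$.} Suppose not, and put $b=\min K'$ and $b^*=\max K'$. Then
\[
b<\min K<b^*<\max K .
\]
The functions $\lambda_1(G_X)$ and $\lambda_p(G_X)$ are continuous on the connected set $\cX$ and avoid the values $b$ and $b^*$. The first takes the value $\min K$, and the second takes the value $\max K$. Therefore
\[
b<\lambda_1(G_X)<b^*<\lambda_p(G_X)\qquad\text{for every }X\in\cX .
\]
Fix $X$, and call these two eigenvalues $a$ and $a'$. The function $\lambda_p(G'_Y)$ is continuous on $\cY$, avoids $a$ and $a'$, and takes the value $b^*$. Hence it always lies in $(a,a')$.

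Choose $Y$ with $\lambda_1(G'_Y)=b$, and put $b'=\lambda_p(G'_Y)$. Then $b<a<b'<a'$. By Lemma~\ref{lem3}, the matrix $G_X-W^TG'_YW=G_X-G'_{Y^W}$ is singular for some $W\in SO(p)$. Lemma~\ref{lem2}, applied to $X_s$ and $(Y^W)_s$, shows that $X\star Y^W$ is singular. This is a contradiction.

Thus $\max K'<\min K$, and $G_X-G'_Y$ is positive definite for all $X$ and $Y$. Lemma~\ref{lem2}, applied to $X_s$ and $Y_s$, completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm2}
Let $\cC$ be an admissible class, for instance (A) or (B). Then
\begin{equation}\label{main}
\Lambda(\cC)=\bigcup_{j=1}^n[\ell_j,u_j].
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] If $\lambda\in\R\setminus\Lambda(\cC)$, then all members of $\cC$ have the same number $q$ of eigenvalues below $\lambda$, and
\[
u_q=\max_{Q\in\cC}\lambda_q(Q)<\lambda\quad\text{if }q\ge1,\qquad
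\ell_{q+1}=\min_{Q\in\cC}\lambda_{q+1}(Q)>\lambda\quad\text{if }q<n .
\]
\item[(ii)] Each connected component of $\Lambda(\cC)$ has the form $[\ell_i,u_j]$, where $\lambda_i(Q),\dots,\lambda_j(Q)$ are exactly the eigenvalues that it contains, for every $Q$ covered by $\cC$.
\end{itemize}
\end{theorem}

\begin{proof}
The inclusion $\subset$ in \eqref{main} is Theorem~\ref{thm1}. For the converse, let $\lambda\notin\Lambda(\cC)$. Since $\cC$ is connected, $q=\nu(Q-\lambda I)$ does not depend on $Q\in\cC$.

Let $Q_k$ be the leading submatrix of $Q$ formed by the blocks $0,\dots,k$, and let $\Pi_k$ be the orthogonal projector onto its last block. We construct $t_N,t_{N-1},\dots,t_0$, independent of $Q$, such that
\[
H_k=Q_k-\lambda I-t_k\Pi_k
\]
is invertible for all $Q\in\cC$. The choice $t_N=0$ has this property. If $t_k$ has been found and $k\ge1$, write
\[
H_k=X\star Y,\qquad X=Q_{k-1}-\lambda I,\qquad
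Y=\begin{bmatrix}0&R_k^T\\R_k&D_k-(\lambda+t_k)I\end{bmatrix},
\]
with overlap $p=n_{k-1}$. The matrices $X$ and $Y$ range independently over continuous images of $\cF_0\times\dots\times\cF_{k-1}$ and of $\cF_k$. Passing from $Y$ to $Y^W$ replaces $R_k$ by $R_kW$. So Lemma~\ref{lem4} applies, and we let $t_{k-1}$ be the number $s$ that it provides.

With this choice $X_s=H_{k-1}$, while $Y_s$ is congruent to $t_{k-1}I_{n_{k-1}}\oplus(\Delta_k-\lambda I)$. Hence $H_{k-1}$ and $\Delta_k-\lambda I$ are invertible, and
\[
\nu(H_k)=\nu(H_{k-1})+n_{k-1}[t_{k-1}<0]+\nu(\Delta_k-\lambda I).
\]
We sum over $k$ and use $H_0=\Delta_0-\lambda I$. It follows that, for every $Q\in\cC$, the matrix $\Delta(Q,t)-\lambda I$ is invertible and
\[
q=r_-(t)+\nu\bigl(\Delta(Q,t)-\lambda I\bigr).
\]
If $q<n$, this gives $\lambda_{q+1-r_-(t)}(\Delta(Q,t))>\lambda$ on the compact set $\cC$, and so $\ell_{q+1}>\lambda$. If $q\ge1$, the same argument for $-\cC$ and $-\lambda$, together with \eqref{sym}, gives $u_q<\lambda$. Since $\ell_j$ and $u_j$ are nondecreasing in $j$, no interval $[\ell_j,u_j]$ contains $\lambda$. This proves \eqref{main}.

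To complete (i), let $q<n$. By \eqref{main}, we have $\ell_{q+1}=\lambda_j(Q)$ for some $Q\in\cC$ and some $j$. Here $j>q$, because $\ell_{q+1}>\lambda$. Therefore $\ell_{q+1}\le\lambda_{q+1}(Q)\le\lambda_j(Q)=\ell_{q+1}$, and the minimum is attained. The case of $u_q$ is symmetric.

Finally, by monotonicity each component is the union of the intervals with indices in a consecutive range $i,\dots,j$. Statement (ii) now follows from Theorem~\ref{thm1}.
\end{proof}

\begin{remark}
The proof extends to systems in which each block $k\ge1$ is coupled to a single earlier block $\pi(k)<k$, through $R_k\in\R^{n_k\times n_{\pi(k)}}$. The arrow-shaped matrices of \cite{BB} have $\pi\equiv0$. In Definition~\ref{def1}, replace $n_{k-1}$ by $n_{\pi(k)}$. Attach a shift $s_k\ne0$ to each $k\ge1$ and put
\[
\Delta_k=D_k-\frac{M_k}{s_k}-\sum_{j:\,\pi(j)=k}s_jI,\qquad r_\pm=\sum_{k\ge1}n_{\pi(k)}[\pm s_k>0],
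\]
with the term $M_k/s_k$ absent for $k=0$. Theorems~\ref{thm1} and~\ref{thm2} then hold as stated. The blocks are still removed in the order $N,\dots,1$, and the overlap at step $k$ is block $\pi(k)$.
\end{remark}

\section{How the endpoints are computed}\label{sec4}

The optimization over the shifts in \eqref{lu} can be carried out one block at a time. By \eqref{sym} it is enough to discuss $\ell_j$. The class enters only through the quantities
\[
g_{0,i}=\min_{D\in\cF_0}\lambda_i(D),\qquad
g_{k,i}(\theta)=\min_{(D,R)\in\cF_k}\lambda_i(D-\theta RR^T),\quad k\ge1 .
\]
For class (B), $g_{k,i}(\theta)$ is the $i$th eigenvalue of $D_k-\theta M_k$. For class (A), $g_{0,i}=d^-_{0,i}$ when $1\le i\le n_0$, and the other values are explicit as well.

\begin{lemma}\label{lem5}
For class (A), $k\ge1$ and $1\le i\le n_k$,
\[
g_{k,i}(\theta)=\begin{cases}
\displaystyle\max_{1\le a\le i}\bigl(d^-_{k,a}-\theta\rho^+_{k,\,n_k-i+a}\bigr),&\theta\ge0,\\[2ex]
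\displaystyle\max_{1\le a\le i}\bigl(d^-_{k,a}-\theta\rho^-_{k,\,i+1-a}\bigr),&\theta<0 .
\end{cases}
\]
\end{lemma}

\begin{proof}
By \eqref{weyl}, $\lambda_i(D-\theta RR^T)\ge\lambda_a(D)+\lambda_{i+1-a}(-\theta RR^T)$ for $1\le a\le i$. This gives the inequality $\ge$. For the reverse one, take $D$ diagonal with entries $d^-_{k,a}$, and $RR^T$ diagonal with entries $\rho^+_{k,a}$ if $\theta\ge0$ or $\rho^-_{k,a}$ if $\theta<0$. Order the entries of $D$ so that the $i$ numbers under the maximum are diagonal entries of $D-\theta RR^T$. Then $\lambda_i(D-\theta RR^T)$ is at most their maximum.
\end{proof}

\begin{definition}
For $k\ge1$ and an integer $h\ge0$, let
\[
\Phi_{k,h}(s)=\begin{cases}
g_{k,h+1}(1/s),&0<s\le+\infty,\\
g_{k,h+1-n_{k-1}}(1/s),&-\infty<s<0,
\end{cases}
\]
and set $\Phi_{k,h}(0)=\lim_{s\uparrow0}\Phi_{k,h}(s)$ and $\Phi_{k,h}(-\infty)=-\infty$. For $\lambda\in\R$ and $a=0,\dots,n-1$, define
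\begin{equation}\label{rec}
\tau_{0,a}=g_{0,a+1}-\lambda,\qquad
\tau_{k,a}=\max_{0\le h\le a}\Phi_{k,h}(\tau_{k-1,a-h})-\lambda,\quad k=1,\dots,N .
\end{equation}
\end{definition}

\begin{theorem}\label{thm3}
For an admissible class, $\lambda<\ell_j$ holds if and only if $\tau_{N,j-1}>0$. Consequently, membership of $\lambda$ in $\Lambda(\cC)$ can be decided with $O(n^2)$ evaluations of the functions $\Phi_{k,h}$ of $\cC$ and $-\cC$.
\end{theorem}

\begin{proof}
Let $x$ and $s\ne0$ be real. By taking a Schur complement, we see that $x<\Phi_{k,h}(s)$ holds exactly when
\[
\begin{bmatrix}sI&R^T\\R&D-xI\end{bmatrix}
\]
has at most $h$ nonpositive eigenvalues for every $(D,R)\in\cF_k$. This matrix increases with $s$, so $\Phi_{k,h}$ is nondecreasing and the limit at $0$ exists. Since $\Phi_{k,h}$ is continuous on $(-\infty,0)$ and on $(0,+\infty]$, we obtain
\begin{equation}\label{sup}
\Phi_{k,h}(\tau)=\sup\{\Phi_{k,h}(s):s\in\R\setminus\{0\},\ s<\tau\},\qquad-\infty\le\tau\le+\infty .
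\end{equation}

Given $t_0,\dots,t_k$, let $w_i$ be the maximum over $\cF_i$ of the number of eigenvalues of $\Delta_i$ in $(-\infty,\lambda]$, and put
\[
c_k=\sum_{i<k}n_i[t_i<0]+\sum_{i\le k}w_i .
\]
We claim that a real $t_k$ can be completed by nonzero $t_0,\dots,t_{k-1}$ with $c_k\le a$ if and only if $t_k<\tau_{k,a}$. For $k=0$ this is the definition of $g_{0,a+1}$.

For $k\ge1$, we have $c_k\le a$ exactly when $c_{k-1}\le a-h$ and $c_k-c_{k-1}\le h$ for some $h\in\{0,\dots,a\}$. By induction, the first condition can be met exactly when $t_{k-1}<\tau_{k-1,a-h}$. The second is equivalent to $\lambda+t_k<\Phi_{k,h}(t_{k-1})$. The claim now follows from \eqref{sup}.

The blocks vary independently in $\cC$. Hence, by \eqref{lu}, $\lambda<\ell_j$ holds exactly when some shift vector gives $c_N\le j-1$. As $t_N=0$, this means $\tau_{N,j-1}>0$.

For the operation count, note that $\Phi_{k,h}=+\infty$ on $(-\infty,+\infty]$ when $h\ge n_{k-1}+n_k$, and that $\tau_{k-1,a}$ is nondecreasing in $a$. Only $h\le n_{k-1}+n_k$ is therefore needed in \eqref{rec}, which takes at most $n(2n+N)$ evaluations. One run for $(\cC,\lambda)$ and one for $(-\cC,-\lambda)$ compare $\lambda$ with every $\ell_j$ and every $u_j$.
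\end{proof}

Each endpoint can thus be found by bisection. For class (A), every finite candidate in \eqref{rec} with $\tau_{k-1,a-h}\ne0$ has the form $d-\lambda-\rho/\tau_{k-1,a-h}$. This is the recurrence satisfied by the ratios $-U_{k+1}/U_k$ of the polynomials \eqref{U}. The difference is that $d$ and $\rho$ may now be bounds for interior eigenvalues of the blocks, and the index $a$ counts the eigenvalues that have been passed over.

\section{Inner and outer bounds under the saddle-point hypotheses}\label{sec5}

We now assume that
\begin{equation}\label{hyp}
A_k\succeq0,\qquad\widetilde S_k\succ0,\qquad k=0,\dots,N,
\end{equation}
or equivalently that $E_k\succeq0$ and $E_k+M_k\succ0$. This is weaker than the hypotheses of \cite{BMP}, since the ranks of the $B_k$ and the order of the $n_k$ are not otherwise restricted. Let $m=\sum_{k\text{ odd}}n_k$.

\begin{corollary}\label{cor1}
Assume \eqref{hyp}, and let $\ell_j,u_j$ be those of class (B). Then $u_m<0<\ell_{m+1}$ and
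\[
\sigma(\cP^{-1}\cA)\subset\bigcup_{j=1}^n[\ell_j,u_j]\subset[\ell_1,u_m]\cup[\ell_{m+1},u_n].
\]
Every point of the middle set, and in particular each of $\ell_1,u_m,\ell_{m+1},u_n$, is an eigenvalue of $\cP^{-1}\cA'$ for a matrix $\cA'$ with the same $A_k$ and $\widetilde S_k$ as $\cA$.
\end{corollary}

\begin{proof}
Every member of the class is congruent to $\blkdiag\bigl((-1)^kZ_k\bigr)$, where $Z_0=E_0$ and $Z_k=E_k+R_kZ_{k-1}^{-1}R_k^T$. By induction, $Z_k$ is positive semidefinite with the same kernel as $E_k+M_k$, so it is positive definite. Hence $0\notin\Lambda(\cC)$, and Theorem~\ref{thm2} applies with $\lambda=0$ and $q=m$.
\end{proof}

For a given system, class (B) is covered by class (A) with the exact block spectra as data. All members of both classes have the same extremal eigenvalues of $E_k$ and $M_k$ as the given system. By Theorem~\ref{thm2}, the set \eqref{main} for (B) lies inside the one for (A), and the latter lies inside every valid enclosure that depends only on these extremal eigenvalues and the block sizes. This includes the enclosure of \cite{BMP}, under its hypotheses.

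The two inner endpoints can be estimated from one extremal eigenvalue per block.

\begin{proposition}\label{prop1}
Assume \eqref{hyp}. Choose $s_0,\dots,s_{N-1}>0$, and set $s_{-1}=1$ and $s_N=0$. Let $a_k\le b_k$ be the extremal eigenvalues of $E_k+M_k/s_{k-1}$. Then, for class (B),
\begin{align*}
\ell_{m+1}&\ge\min\bigl(\{a_k-s_k:k\text{ even}\}\cup\{s_k-b_k:k\text{ odd},\ k<N\}\bigr),\\
-u_m&\ge\min\bigl(\{a_k-s_k:k\text{ odd}\}\cup\{s_k-b_k:k\text{ even},\ k<N\}\bigr).
\end{align*}
\end{proposition}

\begin{proof}
Take $t_k=(-1)^ks_k$, so that $\Delta_k=(-1)^k(E_k+M_k/s_{k-1}-s_kI)$. If $N$ is even, then $r_-(t)=m$ and $\ell_{m+1}\ge\lambda_1(\Delta)$. If $N$ is odd, then $r_-(t)=m-n_N$ and $\ell_{m+1}\ge\lambda_{n_N+1}(\Delta)$, which is at least the smallest eigenvalue of $\Delta_0,\dots,\Delta_{N-1}$. This proves the first bound. The second follows in the same way, because $m+r_+(t)$ equals $n$ for odd $N$ and $n-n_N$ for even $N$.
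\end{proof}

\section{Examples}\label{sec6}

\subsection{A true gap and a false one}

Take $N=1$, $n_0=n_1=2$, and class (A) with
\[
\sigma(E_0)=\{1,3\},\qquad\sigma(E_1)=\{0,14\},\qquad\sigma(M_1)=\{9,24\}.
\]
Let $\xi_-(e_0,e_1,\rho)<\xi_+(e_0,e_1,\rho)$ be the zeros of $U_2=(\lambda-e_0)(\lambda+e_1)-\rho$. We claim that
\begin{align*}
\Lambda(\cC)&=[\xi_-(1,14,24),\xi_-(3,14,9)]\cup[\xi_-(1,0,24),\xi_-(3,0,9)]\cup[\xi_+(1,14,9),\xi_+(3,0,24)]\\
&\approx[-15.46,-14.51]\cup[-4.42,-1.85]\cup[1.58,6.62].
\end{align*}
The three intervals contain one, one and two eigenvalues. In comparison, \cite{BMP} gives approximately $[-15.46,-1.85]\cup[1,6.62]$.

Each of the six bounds $\xi=\xi_\pm(e_0,e_1,\rho)$ follows from Lemma~\ref{lem1} with $t_0=e_0-\xi$, for which $-e_1-\rho/t_0=\xi$. For instance, let $\xi=\xi_-(3,14,9)$. Then $r_+(t)=2$, $\Delta_0\preceq\xi I$ and $\lambda_1(\Delta_1)\le-14-9/t_0=\xi$. Hence $\lambda_1(Q)\le\lambda_3(\Delta)\le\xi$.

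All six bounds are attained by members with diagonal $E_0$, $E_1$ and $R_1$. Since $\cC$ is connected, the first two intervals are filled. The third is filled too, because the member
\[
E_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
R_1=\begin{bmatrix}3&0\\0&\sqrt{24}\end{bmatrix},\qquad
E_1=\begin{bmatrix}2&\sqrt{24}\\ \sqrt{24}&12\end{bmatrix}
\]
satisfies $R_1(4I-E_0)^{-1}R_1^T=E_1+4I$, and so has $\lambda_3=\lambda_4=4$.

The members with diagonal blocks are direct sums of two scalar problems. Listing them shows that they all satisfy
\[
\lambda_3\le\xi_+(1,0,9)\approx3.54,\qquad\lambda_4\ge\xi_+(3,14,24)\approx4.31 .
\]
Scalar models therefore suggest a gap around $4$, which the member above shows to be false.

The example also shows that a single interval $[\ell_j,u_j]$ need not be exact. If $\lambda_3(Q)>4$ held, we would have $R_1(4I-E_0)^{-1}R_1^T\succ E_1+4I$. This is impossible, since both sides are positive definite with determinant $72$. Thus $\max_\cC\lambda_3=4$. On the other hand, a shift $t_0>0$ gives the value $+\infty$ in the definition of $u_3$. A shift $t_0=-x<0$ gives the third smallest of
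\[
1+x,\qquad3+x,\qquad24/x,\qquad\min\{9/x,\ 24/x-14\},
\]
which exceeds $4.3$ for every $x>0$. Hence $u_3\ge4.3$.

\subsection{An unbounded gain at an inner endpoint}

Fix $N\ge1$ and $0<\alpha\le1\le\beta$. Assume \eqref{hyp} and $\sigma(\widehat S_k^{-1}\widetilde S_k)\subset[\alpha,\beta]$ for all $k$. In Proposition~\ref{prop1} we then have
\[
a_k\ge\alpha\min\{1,1/s_{k-1}\},\qquad b_k\le\beta\max\{1,1/s_{k-1}\}.
\]
Choose $s_0,\dots,s_{N-1}$ in turn. Take half of the first estimate when the term $a_k-s_k$ occurs, and twice the second when $s_k-b_k$ occurs. Doing this separately for the two inequalities gives
\[
\ell_{m+1}\ge c,\qquad u_m\le-c,
\]
with $c>0$ depending only on $\alpha$, $\beta$ and $N$.

Now let $n_0\ge n_1=2$, $E_1=\diag(1-\varepsilon,\varepsilon)$ and $M_1=I-E_1$, with $0<\varepsilon\le1/2$, and keep $E_0$ fixed. The bound of \cite{BMP} for the largest negative eigenvalue is at least
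\[
\xi_-\bigl(\lambda_{\max}(E_0),\varepsilon,\varepsilon\bigr)\ge-\varepsilon\bigl(1+1/\lambda_{\max}(E_0)\bigr),
\]
which tends to zero with $\varepsilon$. The endpoint $u_m$ of class (B) stays below $-c$. For the exact preconditioner, this independence of $\varepsilon$ is already contained in \cite{BMPP}. Here $\alpha$ and $\beta$ need not be close to one.

\section{Conclusions}\label{sec7}

We have determined the set of all possible eigenvalues of a block diagonally preconditioned multiple saddle-point matrix in two settings. In the first, bounds on the individual eigenvalues and singular values of the preconditioned blocks are given. In the second, the diagonal blocks, the preconditioner and the perturbed Schur complements are given. In both, every gap is certified by scalar shifts, the number of eigenvalues between consecutive gaps is known, and no smaller enclosure follows from the same data. We have not determined the exact range of each individual eigenvalue inside a component. The first example shows that this would require more than the bounds \eqref{lu}.

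\end{document}
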